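# A short proof of asymptotic normality for subsampled kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are expensive on large datasets, and a common remedy is to train them on a reweighted random subsample. Vayness and Sangnier (2026) showed that the resulting estimator is asymptotically normal in the reproducing kernel Hilbert space, for Multinomial and Poisson subsampling, with prescribed or estimated probabilities. We give one short proof for all four cases. It rests on two inequalities. Strong convexity places the estimator next to an explicit Newton step, and a variance bound reduces the limit law of that step to the case of bounded real summands. The argument needs second moments instead of fourth moments, and no lower bound on the subsampling probabilities.

## 1 Introduction

When a dataset is too large for a learning method, one may train on a random part of it and weight each selected point by the inverse of its expected multiplicity (Horvitz and Thompson, 1952). The selection probabilities are then free parameters. Optimal subsampling chooses them so as to minimize the asymptotic variance of the estimator (Wang, Zhu and Ma, 2018; Ting and Brochu, 2018), so the approach depends on a central limit theorem.

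Several such theorems are available. Wang, Zou and Wang (2022) treat parametric M-estimators under sampling with and without replacement. Douc and Moulines (2008) study real-valued weighted means under resampling. Han and Wellner (2021) obtain functional limit theorems when inclusion probabilities are bounded away from zero, which excludes a vanishing sampling fraction. In a reproducing kernel Hilbert space (RKHS), and without subsampling, Hable (2012) proves asymptotic normality by the functional delta method.

The result for subsampling in an RKHS is due to Vayness and Sangnier (2026), hereafter VS. It consists of their Theorems 3.2 and 3.3, for probabilities proportional to a given function, and their Theorems 5.1 and 5.2, for probabilities computed from a pilot estimator. Their proof, the only one we know of, first establishes consistency and a rate, and then expands the gradient between the target and the estimator. The leading term is handled by a conditional Lindeberg–Feller theorem for martingale arrays, applied to each of the four designs, together with separate tightness estimates.

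In this work, we prove the same four statements from two observations.

First, a point where a strongly convex function has a small gradient is close to the minimizer. It is thus enough to evaluate the gradient at the conjectured linear approximation of the estimator. Nothing has to be known beforehand about the estimator itself.

Second, the rescaled Horvitz–Thompson error is linear in the function being averaged, and bounded in mean square uniformly in the sample size. Its limit law therefore only has to be computed on a dense class of functions, which we choose so that all summands are uniformly small. The same bound gives the law of large numbers and the passage to infinite dimension.

The ingredients are classical, and our contribution is their combination. Comparing a minimizer with a quadratic or Newton approximation appears in Hjort and Pollard (1993) and Kuchibhotla (2018), and Guo et al. (2020) bound the gradient left after a Newton step. VS already use strong convexity at the target, following Steinwart and Christmann (2008, Theorem 5.9). From VS and survey sampling (see Boistard, Lopuhaä and Ruiz-Gazen, 2017) we keep the separation of sampling error from data error by conditioning. The approximation argument is that of Billingsley (1999, Theorem 3.2).

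Section 2 sets up the problem. Section 3 states a general theorem and specializes it to prescribed probabilities, and Section 4 covers the piloted estimator. Complete proofs are in Appendix A. They use no result of VS.

## 2 Background

Let $Z_1,Z_2,\dots$ be independent copies of $Z=(X,Y)\in\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. For a function $f$ from $\mathcal Z$ to a separable Hilbert space, write
$$Pf=\mathbb E f(Z),\qquad P_nf=\frac1n\sum_{i=1}^nf(Z_i).$$
All functions are assumed measurable, and $\|\cdot\|$ is the norm of the Hilbert space at hand.

Let $\mathbb H$ be the RKHS of a kernel $k$ on $\mathcal X$. We write $K_x=k(x,\cdot)$ and $(u\otimes v)h=\langle v,h\rangle u$. The loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ is convex and twice differentiable in its first argument, with derivatives $\ell'$ and $\ell''$. Given $\lambda_0>0$, the target $h_0$ is the minimizer over $\mathbb H$ of
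$$\mathcal R(h)=L(h)+\frac{\lambda_0}2\|h\|^2,\qquad L(h)=\mathbb E\,\ell(h(X),Y).$$

### 2.1 Assumptions

**Assumption 1.** The kernel is continuous, and $k(x,x)\le\kappa^2$ for some $\kappa>0$ and all $x$.

**Assumption 2.** For every $B>0$ and $y\in\mathcal Y$, the maps $\ell^{(j)}(\cdot,y)$, $j=0,1,2$, are Lipschitz on $[-B,B]$ with a constant $\phi_B(y)$.

**Assumption 3.** The variables $\phi_B(Y)$, $B>0$, and $\ell^{(j)}(0,Y)$, $j=0,1,2$, are square integrable.

The first two assumptions are those of VS, while their third one asks for fourth moments. Assumption 1 makes $x\mapsto K_x$ continuous, so $\mathbb H$ is separable. Every regularized risk in this paper is continuous and strongly convex, and hence has exactly one minimizer.

### 2.2 Gradient and Hessian

For $z=(x,y)$ and $h\in\mathbb H$, set
$$g_h(z)=\ell'(h(x),y)K_x,\qquad g=g_{h_0},\qquad q(z)=\ell''(h_0(x),y)\,K_x\otimes K_x .$$
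We regard $q$ as taking values in the separable Hilbert space of Hilbert–Schmidt operators, whose norm dominates the operator norm. Lemma A.1 checks that
$$\nabla L(h_0)=Pg=-\lambda_0h_0,\qquad A:=\nabla^2\mathcal R(h_0)=Pq+\lambda_0\,\mathrm{id},\tag{1}$$
and that $A$ has a bounded inverse. Finally, let
$$\Sigma=P(g\otimes g)-Pg\otimes Pg,$$
and let $\mathcal G(0,\Gamma)$ denote the centered Gaussian law on $\mathbb H$ with covariance operator $\Gamma$. Convergence in distribution always refers to the norm topology.

## 3 Asymptotics of subsampling

Throughout, the subsample sizes are integers $s_n\to\infty$ such that $s_n/n\to c\in[0,\infty)$. Let $\mathcal F_n$ be a $\sigma$-algebra describing what is known before subsampling. The data $Z_1,\dots,Z_n$ and the subsampling probabilities $\pi_{n,1},\dots,\pi_{n,n}>0$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the multiplicity $\gamma_{n,i}$ of $Z_i$ is generated in one of two ways.

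**Multinomial subsampling (M).** Here $\sum_i\pi_{n,i}=1$. Indices $I_1,\dots,I_{s_n}$ are drawn independently with law $(\pi_{n,i})_i$, and $\gamma_{n,i}$ counts those equal to $i$.

**Poisson subsampling (P).** Here $s_n\le n$ and $s_n\pi_{n,i}\le1$. The $\gamma_{n,i}$ are independent Bernoulli variables with means $s_n\pi_{n,i}$.

In both cases, define the weights and the Horvitz–Thompson mean by
$$w_{n,i}=\frac1{n\pi_{n,i}},\qquad P_n^*f=\frac1{s_n}\sum_{i=1}^n\gamma_{n,i}\,w_{n,i}\,f(Z_i).$$
The subsampled estimator $h_n^*$ is the minimizer over $\mathbb H$ of
$$\mathcal R_n^*(h)=\frac1{s_n}\sum_{i=1}^n\gamma_{n,i}\,w_{n,i}\,\ell(h(X_i),Y_i)+\frac{\lambda_n}2\|h\|^2 .$$
The parameter $\lambda_n$ may be random. We only impose Assumption 4′ of VS on it.

**Assumption 4.** $\lambda_n>0$ almost surely, and $\sqrt{s_n}(\lambda_n-\lambda_0)\to0$ in probability.

The proof uses only two properties of the weights: they have an envelope $b$, and on average they approach a function $w$ of the observation.

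**Condition W.** There are deterministic functions $w,b:\mathcal Z\to[0,\infty)$, with $b\ge1\vee w$ and $P(b\|g\|^2)<\infty$, such that:

- **(W1)** the event $\Omega_n=\{w_{n,i}\le b(Z_i)\text{ for all }i\le n\}$ has probability tending to $1$;
- **(W2)** $\displaystyle\frac1n\sum_{i=1}^n\frac{|w_{n,i}-w(Z_i)|}{b(Z_i)}\to0$ in probability.

**Theorem 3.1 (Asymptotic normality for general weights).** *Under Assumptions 1–4 and Condition W,*
$$\sqrt{s_n}\,\nabla^2\mathcal R(h_0)(h_n^*-h_0)\ \xrightarrow{\ \mathrm d\ }\ \mathcal G\big(0,\ \Sigma^*(w)+c\Sigma\big),\tag{2}$$
*where*
$$\Sigma^*(w)=P(w\,g\otimes g)-\begin{cases}Pg\otimes Pg&\text{under (M)},\\ c\,P(g\otimes g)&\text{under (P)}.\end{cases}$$

The main result of VS concerns probabilities proportional to a fixed function. For these, Condition W is immediate.

**Theorem 3.2 (Asymptotic normality of Multinomial and Poisson subsampling).** *Let Assumptions 1–4 hold. Let $\psi:\mathcal Z\to(0,\infty)$ satisfy*
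$$P\psi<\infty,\qquad P(\|g\|^2/\psi)<\infty,\tag{3}$$
*and take $\pi_{n,i}=\psi(Z_i)/\sum_{j\le n}\psi(Z_j)$. Then, under (M) or (P), the convergence (2) holds with $w=(P\psi)/\psi$.*

Since $g\otimes g=\ell'(h_0(x),y)^2K_x\otimes K_x$, the operator $\Sigma^*(w)$ equals the operator $\Sigma^*_{\mathrm M}(\psi)$ of VS under (M), and their $\Sigma^*_{\mathrm P,c}(\psi)$ under (P). Moreover, (3) is their Assumption 6. Theorem 3.2 thus contains their Theorems 3.2 and 3.3.

*Remark.* Uniform subsampling is the case $\psi\equiv1$. Taking in addition (P) with $s_n=n$ selects every point once. This gives the limit $\mathcal G(0,\Sigma)$ for the full-data estimator, which is Theorem 2.1 of VS.

*Remark.* VS also assume that $\mathbb E\max_iw_{n,i}^2=O(1)$. As $\max_iw_{n,i}=P_n\psi/\min_i\psi(Z_i)$, Fatou's lemma shows that this forces $\operatorname{ess\,inf}\psi>0$. They point out that their optimal function $\psi^\star=\|g\|$ may violate the assumption. Theorem 3.2 does not need it, and for $\psi^\star$ both integrals in (3) equal $P\|g\|$. The theorem therefore covers Multinomial subsampling with $\psi^\star$ whenever $\psi^\star(Z)>0$ almost surely.

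## 4 Piloted subsampling estimator

The function $\psi^\star(z)=|\ell'(h_0(x),y)|\sqrt{k(x,x)}$ depends on the unknown target. VS replace $h_0$ by a pilot estimator $\tilde h_n$ and mix the resulting probabilities with uniform ones. For $\alpha\in(0,1]$, put
$$\tilde\psi_n=\|g_{\tilde h_n}\|,\qquad r_n=\frac{\tilde\psi_n}{P_n\tilde\psi_n},\qquad\tilde\pi_{n,i}^\alpha=\frac{(1-\alpha)\,r_n(Z_i)+\alpha}n,$$
with $r_n=1$ if the denominator vanishes. The pilot is $\mathcal F_n$-measurable, and may depend on the data in any way.

**Theorem 4.1 (Asymptotic normality of piloted subsampling).** *Let Assumptions 1–4 hold, let $P\psi^\star>0$, and suppose that $\|\tilde h_n-h_0\|\to0$ in probability. Set*
$$\Psi_\alpha^\star=(1-\alpha)\psi^\star+\alpha P\psi^\star,\qquad w_\alpha=\frac{P\psi^\star}{\Psi^\star_\alpha}.$$

1. *Under (M) with $\pi_{n,i}=\tilde\pi^\alpha_{n,i}$, the convergence (2) holds with $w=w_\alpha$.*
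2. *Under (P) with $\pi_{n,i}=\tilde\pi^\alpha_{n,i}\wedge s_n^{-1}$, it holds with $w=w_\alpha\vee c$.*

With the convention $0^{-1}=\infty$, one has $w_\alpha\vee c=P\psi^\star/(\Psi_\alpha^\star\wedge c^{-1}P\psi^\star)$. These two statements are therefore Theorems 5.1 and 5.2 of VS.

*Remark.* The condition $P\psi^\star>0$ is implicit in VS, whose covariance formulas otherwise read $0/0$. The excluded case is trivial. There $g(Z)=0$ almost surely, so $h_0=0$ by (1), $\nabla\mathcal R_n^*(h_0)=0$, and $h_n^*=h_0$.

## 5 Conclusion and discussion

The four limit theorems of VS, and their theorem for the full-data estimator, all follow from Theorem 3.1. Its proof takes three lemmas, where the original appendix has sixteen auxiliary statements. The only limit theorems it imports are the law of large numbers and the central limit theorem for real i.i.d. variables, Lévy's continuity theorem in $\mathbb R^m$, and the portmanteau and Slutsky lemmas. The table shows where the savings come from.

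| Task | In VS | Here |
|---|---|---|
| Linearization | Consistency, a rate, then an integral Taylor remainder | One evaluation of the gradient |
| Scalar limit | Martingale arrays, conditional Lindeberg–Feller theorem, fourth moments | Bounded summands, extended by (A.2) |
| Law of large numbers and tightness | Separate moment computations | The same bound (A.2) |
| Four designs | Four conditional limit lemmas | Condition W |

The remainder in the linearization is bounded directly in the norm of $\mathbb H$, as Slutsky's lemma requires. Like the original, the proof relies on $\lambda_0>0$, and does not address a regularization parameter that tends to zero.

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Boistard, H., H. P. Lopuhaä and A. Ruiz-Gazen (2017). Functional central limit theorems for single-stage sampling designs. *Annals of Statistics* 45.

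Douc, R. and E. Moulines (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics* 36.

Guo, C., T. Goldstein, A. Hannun and L. van der Maaten (2020). Certified data removal from machine learning models. *International Conference on Machine Learning*.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *Journal of Multivariate Analysis* 106.

Han, Q. and J. A. Wellner (2021). Complex sampling designs: uniform limit theorems and applications. *Annals of Statistics* 49.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Horvitz, D. G. and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

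Steinwart, I. and A. Christmann (2008). *Support Vector Machines*. Springer.

Ting, D. and E. Brochu (2018). Optimal subsampling with influence functions. *Advances in Neural Information Processing Systems* 31.

Vayness, E. and M. Sangnier (2026). Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260.

Wang, H., R. Zhu and P. Ma (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113.

Wang, J., J. Zou and H. Wang (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. *IEEE Transactions on Information Theory* 68.

## A Proofs

### A.1 Derivatives of the risk

Write $\phi(z)=\phi_{\kappa(\|h_0\|+1)}(y)$.

**Lemma A.1.** *Under Assumptions 1–3, the functions $\|g\|$, $\|q\|$ and $\phi$ are square integrable, (1) holds, and $A$ has a bounded inverse. For $\|u\|\le1$, pointwise on $\mathcal Z$,*
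$$\|g_{h_0+u}-g\|\le\kappa^2\phi\,\|u\|,\qquad\|g_{h_0+u}-g-qu\|\le\kappa^3\phi\,\|u\|^2.\tag{A.1}$$

*Proof.* For $t,t+\tau\in[-B,B]$, Assumption 2 gives
$$|\ell^{(j)}(t,y)|\le|\ell^{(j)}(0,y)|+B\phi_B(y)\qquad(j=0,1,2),$$
$$|\ell^{(j)}(t+\tau,y)-\ell^{(j)}(t,y)-\tau\,\ell^{(j+1)}(t,y)|\le\phi_B(y)\,\tau^2\qquad(j=0,1).$$
Take $t=h(x)$, $\tau=u(x)$ and $B=\kappa(\|h\|+1)$, and recall that $\|K_x\|\le\kappa$, $\|K_x\otimes K_x\|\le\kappa^2$ and $|u(x)|\le\kappa\|u\|$.

The first line gives the integrability. The second, integrated with $j=0$, shows that $\nabla L(h)=Pg_h$. In particular $Pg+\lambda_0h_0=0$. With $j=1$ and $h=h_0$ it gives the second bound in (A.1), which integrates to $\nabla^2L(h_0)=Pq$. The first bound in (A.1) is the Lipschitz property of $\ell'$. Finally, $\ell''\ge0$, so the self-adjoint operator $A$ satisfies $A\ge\lambda_0\,\mathrm{id}$. ∎

### A.2 Intermediate results on the Horvitz–Thompson mean

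Condition W is in force in this subsection. For a $P$-integrable function $f$ with values in a separable Hilbert space, define
$$T_nf=\sqrt{s_n}\,(P_n^*f-Pf),\qquad\|f\|_b^2=P(b\|f\|^2),\qquad f_m=f\,\mathbf 1_{\{b\|f\|\le m\}},$$
and let $C^2=1+\sup_ns_n/n$.

**Lemma A.2 (Variance bound and law of large numbers).** *For every such $f$,*
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|T_nf\|^2\big]\le C^2\|f\|_b^2,\tag{A.2}$$
*and $P_n^*f\to Pf$ in probability.*

*Proof.* Write
$$T_nf=S_nf+\sqrt{s_n}\,(P_nf-Pf),\qquad S_nf=\sqrt{s_n}\,(P_n^*f-P_nf).$$
Given $\mathcal F_n$, the variable $S_nf$ is a sum of independent centered terms, namely
$$\frac{w_{n,I_j}f(Z_{I_j})-P_nf}{\sqrt{s_n}}\ \ (j\le s_n)\ \text{ under (M)},\qquad\frac{(\gamma_{n,i}-s_n\pi_{n,i})\,w_{n,i}f(Z_i)}{\sqrt{s_n}}\ \ (i\le n)\ \text{ under (P)}.\tag{A.3}$$
Adding their variances, with $\pi_{n,i}w_{n,i}=1/n$, gives
$$\mathbb E\big[\|S_nf\|^2\,\big|\,\mathcal F_n\big]=\frac1n\sum_{i=1}^nw_{n,i}\|f(Z_i)\|^2-\begin{cases}\|P_nf\|^2&\text{under (M)},\\ \frac{s_n}nP_n\|f\|^2&\text{under (P)}.\end{cases}\tag{A.4}$$
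On $\Omega_n$, this is at most $P_n(b\|f\|^2)$. Both $\Omega_n$ and $P_nf$ are $\mathcal F_n$-measurable, so the cross term vanishes after conditioning, and
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|T_nf\|^2\big]\le P(b\|f\|^2)+\frac{s_n}nP\|f\|^2\le C^2\|f\|_b^2 .$$

For the second claim, note that $\|f_m\|_b\le m$ because $b\ge1$. Also $\mathbb E\,P_n^*\|f-f_m\|=P\|f-f_m\|$, because $\mathbb E[\gamma_{n,i}w_{n,i}\mid\mathcal F_n]=s_n/n$. Hence, by (A.2),
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|P_n^*f-Pf\|\big]\le\frac{Cm}{\sqrt{s_n}}+2P\|f-f_m\|.$$
Let $n\to\infty$, then $m\to\infty$, and use (W1). ∎

**Lemma A.3 (Central limit theorem).** *$T_ng$ converges in distribution to $\mathcal G(0,\Gamma)$, where $\Gamma=\Sigma^*(w)+c\Sigma$.*

*Proof.* Since $T_n$ is linear, (A.2) and (W1) imply, for every bounded 1-Lipschitz function $F$ with real or complex values,
$$\limsup_{n}\big|\mathbb EF(T_nf)-\mathbb EF(T_n\bar f)\big|\le C\,\|f-\bar f\|_b .\tag{A.5}$$

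*Step 1: real $f$ with $b|f|\le m$.* Let $\sigma_n^2$ be the conditional variance (A.4). As $f^2\le m^2/b$, condition (W2) allows us to replace $w_{n,i}$ by $w(Z_i)$ in it, up to $o_{\mathbb P}(1)$. The ordinary law of large numbers then gives, in probability,
$$\sigma_n^2\to\sigma^2(f):=P(wf^2)-\begin{cases}(Pf)^2&\text{under (M)},\\ c\,P(f^2)&\text{under (P)}.\end{cases}$$

On $\Omega_n$, the terms (A.3) are bounded by $\delta_n=2m/\sqrt{s_n}$, which is at most $1$ for large $n$. For a centered variable $\xi$ with variance $v$ and $|\xi|\le\delta_n\le1$, comparison with $1-v/2$ yields
$$\big|\mathbb Ee^{\mathrm i\xi}-e^{-v/2}\big|\le\frac{\mathbb E|\xi|^3}6+\frac{v^2}8\le\delta_nv .$$
Numbers in the unit disc satisfy $|\prod_ja_j-\prod_ja_j'|\le\sum_j|a_j-a_j'|$. Therefore, on $\Omega_n$,
$$\big|\mathbb E[e^{\mathrm iS_nf}\mid\mathcal F_n]-e^{-\sigma_n^2/2}\big|\le\delta_n\sigma_n^2 .$$
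So $\mathbb E[e^{\mathrm iS_nf}\mid\mathcal F_n]\to e^{-\sigma^2(f)/2}$ in probability, and in $L^1$ since it is bounded. Conditioning on $\mathcal F_n$, we get
$$\mathbb Ee^{\mathrm iT_nf}=e^{-\sigma^2(f)/2}\,\mathbb Ee^{\mathrm i\sqrt{s_n}(P_nf-Pf)}+o(1).$$
By the ordinary central limit theorem and $s_n/n\to c$,
$$\mathbb Ee^{\mathrm iT_nf}\to\exp\Big(-\tfrac12\sigma^2(f)-\tfrac c2\operatorname{Var}f(Z)\Big).\tag{A.6}$$

*Step 2: real $f$ with $\|f\|_b<\infty$.* Step 1 applies to each $f_m$. As $m\to\infty$, dominated convergence shows that $\|f-f_m\|_b\to0$. Since $1\vee w\le b$, it also shows that the right-hand side of (A.6) for $f_m$ tends to the one for $f$. By (A.5) with $F(t)=e^{\mathrm it}$, (A.6) holds for $f$.

*Step 3: the function $g$.* Step 2 with $f=\langle g,h\rangle$ gives
$$\mathbb Ee^{\mathrm i\langle T_ng,h\rangle}\to e^{-\langle\Gamma h,h\rangle/2}\qquad\text{for all }h\in\mathbb H .$$
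The limit has modulus at most $1$, so the self-adjoint operator $\Gamma$ is nonnegative. Its trace is at most $(1+c)\|g\|_b^2<\infty$. Hence there is a random element $G$ of $\mathbb H$ with law $\mathcal G(0,\Gamma)$.

Let $\Pi_m$ be finite-rank orthogonal projections increasing to the identity. By Lévy's theorem, $T_n(\Pi_mg)=\Pi_mT_ng$ converges in distribution to $\Pi_mG$. For bounded 1-Lipschitz $F:\mathbb H\to\mathbb R$, (A.5) then gives
$$\limsup_n\big|\mathbb EF(T_ng)-\mathbb EF(G)\big|\le C\,\|g-\Pi_mg\|_b+\big|\mathbb EF(\Pi_mG)-\mathbb EF(G)\big| .$$
Both terms tend to $0$ as $m\to\infty$, by dominated convergence. The portmanteau lemma concludes. ∎

### A.3 Proof of Theorem 3.1

The gradient $\nabla\mathcal R_n^*(h)=P_n^*g_h+\lambda_nh$ vanishes at $h_n^*$. Since $\ell'(\cdot,y)$ is nondecreasing and the weights are nonnegative,
$$\langle\nabla\mathcal R_n^*(h)-\nabla\mathcal R_n^*(h_n^*),\,h-h_n^*\rangle\ge\lambda_n\|h-h_n^*\|^2 .$$
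By the Cauchy–Schwarz inequality,
$$\lambda_n\|h-h_n^*\|\le\|\nabla\mathcal R_n^*(h)\|\qquad\text{for all }h\in\mathbb H.\tag{A.7}$$

We apply this at $h_0+u_n$, where $u_n=-A^{-1}\nabla\mathcal R_n^*(h_0)$ is the Newton step computed with the population Hessian. By (1), Assumption 4, Lemma A.3 and the symmetry of the Gaussian law,
$$\sqrt{s_n}\,Au_n=-T_ng-\sqrt{s_n}(\lambda_n-\lambda_0)h_0\ \xrightarrow{\ \mathrm d\ }\ \mathcal G(0,\Gamma).\tag{A.8}$$
In particular $\|u_n\|=O_{\mathbb P}(s_n^{-1/2})$, and $\|u_n\|\le1$ with probability tending to $1$.

By definition, $P_n^*g+\lambda_nh_0=-(Pq)u_n-\lambda_0u_n$. Hence
$$\nabla\mathcal R_n^*(h_0+u_n)=P_n^*\big(g_{h_0+u_n}-g-qu_n\big)+(P_n^*q-Pq)u_n+(\lambda_n-\lambda_0)u_n .$$
When $\|u_n\|\le1$, (A.7) and (A.1) therefore give
$$\|h_n^*-h_0-u_n\|\le\frac{\kappa^3(P_n^*\phi)\,\|u_n\|+\|P_n^*q-Pq\|+|\lambda_n-\lambda_0|}{\lambda_n}\;\|u_n\| .$$
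The fraction tends to $0$ in probability, by Lemma A.2 applied to $\phi$ and $q$, and because $\lambda_n\to\lambda_0>0$ in probability. Thus $\sqrt{s_n}\,\|h_n^*-h_0-u_n\|\to0$ in probability. Since $A$ is bounded, (2) follows from (A.8) and Slutsky's lemma. ∎

### A.4 Proof of Theorem 3.2

With $w=(P\psi)/\psi$, one has $w_{n,i}=\rho_n\,w(Z_i)$, where $\rho_n=P_n\psi/P\psi\to1$ in probability. Take $b=1+2w$. Then $P(b\|g\|^2)<\infty$ by (3) and Lemma A.1. The event $\Omega_n$ contains $\{\rho_n\le2\}$, and the average in (W2) is at most $|\rho_n-1|$. So Condition W holds, and Theorem 3.1 applies. ∎

### A.5 Proof of Theorem 4.1

When $\|\tilde h_n-h_0\|\le1$, the first bound in (A.1) gives
$$P_n|\tilde\psi_n-\psi^\star|\le\kappa^2\,\|\tilde h_n-h_0\|\,P_n\phi .$$
Hence $P_n|\tilde\psi_n-\psi^\star|\to0$ and $P_n\tilde\psi_n\to P\psi^\star>0$ in probability. Set $r=\psi^\star/P\psi^\star$. With probability tending to $1$,
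$$P_n|r_n-r|\le\frac{P_n|\tilde\psi_n-\psi^\star|}{P_n\tilde\psi_n}+P_n\psi^\star\,\Big|\frac1{P_n\tilde\psi_n}-\frac1{P\psi^\star}\Big|=o_{\mathbb P}(1).$$

On $[0,\infty)$, the map $\theta(t)=1/((1-\alpha)t+\alpha)$ is bounded by $1/\alpha$ and is $\alpha^{-2}$-Lipschitz. Moreover $w_\alpha=\theta\circ r$. Take $b\equiv1/\alpha$, so that $P(b\|g\|^2)<\infty$.

Under (M), $w_{n,i}=\theta(r_n(Z_i))\le b$. With $w=w_\alpha$, the average in (W2) is at most $\alpha^{-2}P_n|r_n-r|$.

Under (P), $w_{n,i}=\theta(r_n(Z_i))\vee(s_n/n)\le b$, because $s_n\le n$. With $w=w_\alpha\vee c$, the average in (W2) is at most $\alpha^{-2}P_n|r_n-r|+|s_n/n-c|$.

In both cases $b\ge1\vee w$ and Condition W holds, so Theorem 3.1 applies. ∎
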